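# Learned task relationships in decentralized online multi-task classification: the critical margin and the worst-case regret

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang et al. (2018) proposed two algorithms for decentralized online multi-task classification. They proved an $O(\sqrt T)$ regret bound for the one with a fixed relationship matrix. They left open the analysis of the other, DOM-II, which mixes the identity (weight $\alpha$) with a matrix learned from the data (weight $1-\alpha$). We give matching upper and lower bounds for DOM-II on every connected, aperiodic network with doubly stochastic weights, for $m\ge2$ tasks in dimension at least $m+5$. (i) For $1/2\le\alpha<1$ and small enough step sizes, the critical margin for convergence on separable data is $\min\{m(1-\alpha),\,1/\ln\frac{e}{1-\alpha}\}$, up to absolute constants. Below it, a stream fixed in advance forces linearly many mistakes with high probability under random allocation, although one classifier is perfect for all tasks. (ii) For a fixed network and $\alpha$ bounded away from zero, the worst-case expected regret against bounded comparators, at the best step size, is $\Theta(\sqrt T+(1-\alpha)^{2/3}T)$. The $O(\sqrt T)$ guarantee therefore extends to DOM-II exactly when $1-\alpha=O(T^{-3/4})$. Symmetrizing the learned matrix does not change this regret law.

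**Keywords** Decentralized learning · Multi-task learning · Online learning · Lower bounds

## 1 Introduction

Online multi-task learning lets an example from one task update the models of the others. The amount transferred is set by a relationship matrix. When this matrix is fixed, symmetric and positive definite, it defines a kernel, and the usual guarantees follow (Cavallanti et al. 2010). Relationships are rarely known beforehand, so it is natural to learn them along with the classifiers (Saha et al. 2011; Murugesan et al. 2016).

Zhang et al. (2018) brought both approaches to decentralized networks. Each node keeps a model for every task, instances are allocated to nodes at random, and neighbors average their states. Their second algorithm, DOM-II, raises the transfer from task $k$ to task $j$ when the model of $k$ did well on a recent example of $j$. It performs well in their experiments, but their regret theorem covers only a fixed matrix. A footnote attributes the difficulty to the possible failure of positive semidefiniteness. Cesa-Bianchi et al. (2022) also note that these dynamic-matrix methods lack regret bounds.

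We show how far the theory can be extended. The obstacle is that an example can change the learned matrix without changing any classifier. A stream can therefore turn transfer on before one update and off before the opposite update. The two updates nearly cancel for the task that makes them, but not for the tasks that receive them.

Put $\varepsilon=1-\alpha$. We make two contributions.

The first concerns separable data. For $\alpha\ge1/2$ and small step sizes, the critical margin has order
$$\Gamma=\min\Big\{m\varepsilon,\ \frac1{\ln(e/\varepsilon)}\Big\}.\tag{1}$$
The term $m\varepsilon$ appears because one update can be copied into many models. The logarithm appears because this requires concentrated transfer weights, which in turn require large classifiers. For $0<\alpha<1/2$ our bounds differ by a factor of order $\alpha^3$.

The second concerns regret. For a fixed network and $\alpha$ bounded away from zero, we find the order of the worst-case regret for every small step size $\eta$. After tuning $\eta$ it is $\Theta(\sqrt T+\varepsilon^{2/3}T)$. With the choice $\eta\propto T^{-1/2}$ from the fixed-matrix theory and a fixed $\alpha\in(0,1)$, it is $\Theta(T^{3/2})$.

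Section 2 specifies the algorithm. Section 3 states the results, and Sect. 4 describes the hard streams. Section 5 discusses earlier work and concludes. Proofs are in the appendices.

**Notations:** Bold letters are vectors in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Superscripts index tasks, and subscripts index nodes and rounds. We write $[x]_+=\max\{x,0\}$, $\varepsilon=1-\alpha$ and $\lambda=\eta/m$.

## 2 Decentralized multi-task classification with a dynamic matrix (DOM-II)

### 2.1 Problem formulation

There are $m\ge2$ tasks and $m$ nodes. In round $t=0,1,\dots$, each task $j$ supplies one labeled instance. Only the product of label and instance matters. We denote it by $\mathbf x_t^j$ and assume $\|\mathbf x_t^j\|\le1$. The stream of instances is fixed in advance.

A permutation $\pi_t$ sends task $j$ to node $\pi_t(j)$. Under *random allocation*, these permutations are independent and uniform.

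A model $\mathbf w$ has *score* $\mathbf w^\top\mathbf x$ and hinge loss $f(\mathbf w;\mathbf x)=[1-\mathbf w^\top\mathbf x]_+$. A nonpositive score is a mistake. A stream is *separable with margin $\gamma$* if each task $j$ has a unit vector whose score is at least $\gamma$ on all its instances.

Let $\mathbf v^j_{i,t}$ be the model that node $i$ uses for task $j$ in round $t$. The regret against $\mathbf w_*^1,\dots,\mathbf w_*^m$ is
$$R_T=\sum_{t=0}^{T-1}\sum_{j=1}^m\big[f(\mathbf v^j_{\pi_t(j),t};\mathbf x_t^j)-f(\mathbf w_*^j;\mathbf x_t^j)\big].$$
We write $\mathcal R_T(\eta)$ for the supremum of $\mathbb E R_T$ under random allocation, over all streams and all comparators with $\|\mathbf w_*^j\|\le2$.

### 2.2 Node update

Node $i$ stores models $\mathbf u^1_{i,t},\dots,\mathbf u^m_{i,t}$ and an $m\times m$ matrix $P_{i,t}$, all initially zero. Each round has three steps.

1. **Combine.** Set $\mathbf v^j_{i,t}=\sum_l a_{i,l}\mathbf u^j_{l,t}$, $Q_{i,t}=\sum_l a_{i,l}P_{l,t}$ and $M_{i,t}=\alpha I+\varepsilon Q_{i,t}$.
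2. **Adapt.** Let $k$ be the task sent to node $i$. If $f(\mathbf v^k_{i,t};\mathbf x^k_t)>0$, make an *update*: set $\mathbf u^j_{i,t+1}=\mathbf v^j_{i,t}+\eta(M_{i,t})_{j,k}\mathbf x^k_t$ for all $j$. Otherwise set $\mathbf u^j_{i,t+1}=\mathbf v^j_{i,t}$.
3. **Learn relationships.** Obtain $P_{i,t+1}$ from $P_{i,t}$ by replacing row $k$ with
$$p_{k,l}=\frac{\exp(-f(\mathbf v^l_{i,t};\mathbf x^k_t))}{\sum_{l'}\exp(-f(\mathbf v^{l'}_{i,t};\mathbf x^k_t))}.\tag{2}$$

This is Algorithm 2 of Zhang et al. with $B_0=I$, as in their experiments. Their notation admits more than one reading, so we record ours. The matrix $M_{i,t}$ is the $B^{-1}$ of their Eq. (12), and it is not inverted again. In (2), the normalization runs over the task models held by the node, which makes the row stochastic as their text requires.

### 2.3 Nodes communication

The matrix $A=(a_{i,l})$ is doubly stochastic, irreducible and aperiodic. Its powers converge geometrically to the uniform matrix, so
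$$\Delta=\sum_{s\ge1}\max_i\sum_l\big|(A^s)_{i,l}-1/m\big|<\infty .$$
We call $\eta>0$ *admissible* if $\eta\le1$ and $\eta\Delta\le1/20$.

## 3 Theoretical analysis

### 3.1 Proof setup

Define the network average $\mathbf z^j_t=\frac1m\sum_i\mathbf u^j_{i,t}$. Let $\chi^k_t$ indicate an update on task $k$ in round $t$. Let $q^{j,k}_t=(Q_{\pi_t(k),t})_{j,k}\in[0,1]$. A window of consecutive rounds is *covering* if every task visits every node during it.

**Lemma 1** *For every stream and allocation,*
$$\mathbf z^j_{t+1}=\mathbf z^j_t+\lambda\sum_k\chi^k_t(\alpha\delta_{j,k}+\varepsilon q_t^{j,k})\mathbf x^k_t,\qquad \|\mathbf v^j_{i,t}-\mathbf z^j_t\|\le\eta\Delta.\tag{3}$$
*Under random allocation,*
$$\mathbb E f(\mathbf v^j_{\pi_t(j),t};\mathbf x^j_t)\ge\mathbb E f(\mathbf z^j_t;\mathbf x^j_t),\tag{4}$$
*and a window of $W$ rounds fails to be covering with probability at most $m^2e^{-W/m}$.*

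### 3.2 Steering the relationship matrix

Take orthonormal vectors $\mathbf b_0,\mathbf b_1,\dots,\mathbf b_m,\mathbf b_*$ with span $\mathcal K$. For a set $S$ of one or two tasks, define the *switch*
$$\mathbf s_S=\frac14\Big(\sum_{l\in S}\mathbf b_l-\beta_S\mathbf b_0\Big)+\frac34\mathbf b_*,\qquad \beta_S=\frac\alpha2+\frac{|S|\varepsilon}m\le1.$$
Its norm is at most one. The next lemma shows that, after a preparation, switches control the learned matrix and cause no updates.

**Lemma 2** *Let $0<\alpha\le1$ and $0<\theta\le1/e$, and let $\eta$ be admissible. There are numbers*
$$q_*\in\Big[\frac1{2+m\theta},\frac12\Big],\qquad \sigma\in\Big[\frac{\alpha^2}{20480\ln(1/\theta)},\frac12\Big],\qquad T_0=O\Big(\frac{m\ln^2(1/\theta)}{\alpha^3\eta}\Big),$$
*with $q_*$ depending only on $m$ and $\theta$, for which the following holds. Suppose that:*

- *in each of the first $T_0$ rounds (the preparation), each task $l$ receives $\sigma(\mathbf b_l+\mathbf b_0)$;*
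- *the first $\lceil m/\eta\rceil$ rounds are covering;*
- *every instance after the preparation is either orthogonal to $\mathcal K$ or a switch $\mathbf s_S$ given to a task in $S$.*

*Then no switch causes an update. For $k\ne j$, a row $j$ computed from $\mathbf s_{\{j,k\}}$ has $p_{j,k}\ge q_*$, and a row $j$ computed from $\mathbf s_{\{j\}}$ has $p_{j,k}\le\theta q_*$.*

Suppose task $j$ receives one switch throughout a covering window and continues to receive it through round $t-1$. Then row $j$ of every $P_{i,t}$ was computed from that switch. The bounds of Lemma 2 therefore hold for $q_t^{j,k}$, which is an average of entries of those rows.

### 3.3 Critical margin and regret bound

**Theorem 3** *Let $0<\alpha<1$, and let $\Gamma$ be as in (1).*

*(i) If $\eta$ is admissible and the stream is separable with margin $\gamma\ge48\Gamma$, then under every allocation DOM-II makes at most $24m^2/(\alpha\eta\gamma^2)$ mistakes.*

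*(ii) Let $d\ge m+5$ and $\delta\in(0,1)$. There is $\eta_0=\eta_0(m,A,\alpha,\delta)>0$ such that, for each $\eta\le\eta_0$, some stream has both of the following properties. One unit vector separates all tasks with margin $2^{-18}\alpha^3\Gamma$. Under random allocation, with probability at least $1-\delta$,*
$$\liminf_{T\to\infty}\frac{\text{number of mistakes in the first }T\text{ rounds}}{T}\ge\frac\alpha6 .$$

**Theorem 4** *Fix $\alpha_0\in(0,1)$ and let $d\ge m+5$. There are positive $c,C,\eta_0$, depending only on $m,A,\alpha_0$, such that the following holds for all $\alpha\in[\alpha_0,1]$. If $\eta\le\eta_0$ and $T\ge C/\eta$, then*
$$cF\le\mathcal R_T(\eta)\le CF,\qquad F=\frac1\eta+\eta T+\varepsilon\eta^{1/2}T^{3/2}+\varepsilon^2\eta T^2.\tag{5}$$
*For every $T\ge2$,*
$$c\big(\sqrt T+\varepsilon^{2/3}T\big)\le\inf_{\eta>0}\mathcal R_T(\eta)\le C\big(\sqrt T+\varepsilon^{2/3}T\big).\tag{6}$$

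**Remark:** (1) For a fixed $\alpha\in(0,1)$, no choice of step size gives sublinear regret, even if it depends on $T$. With $\eta\propto T^{-1/2}$, the regret has order $\sqrt T+\varepsilon T^{5/4}+\varepsilon^2T^{3/2}$.

(2) Positive definiteness does not help. The proof of Theorem 4 applies unchanged if $Q_{i,t}$ is replaced by $Q_{i,t}^\top$ or by $(Q_{i,t}+Q_{i,t}^\top)/2$. Since $\|Q_{i,t}\|_F\le\sqrt m$, the second choice makes every $M_{i,t}$ symmetric positive definite when $\varepsilon\sqrt m<\alpha$.

(3) Large steps do not restore convergence on all separable streams. Multiplying the instances by $s$ and dividing $\eta$ by $s^2$ preserves every score. Thus Theorem 3(ii) holds for $\eta>\eta_0$ with its margin multiplied by $\sqrt{\eta_0/\eta}$.

## 4 Hard data streams

Both streams begin with the preparation of Lemma 2.

### 4.1 A separable stream on which mistakes never stop

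Set $J=\lceil2/\alpha\rceil\ge3$ and $\theta=\min\{\varepsilon,1/(16J)\}$. With $q_*$ from Lemma 2, put
$$g=\min\Big\{\lfloor m/2\rfloor,\Big\lceil\frac1{\varepsilon q_*}\Big\rceil\Big\},\qquad \kappa=g\varepsilon q_*,\qquad \rho=\frac{\kappa}{32J}.$$
Choose disjoint groups $I_1,I_2$ of $g$ tasks each, and orthonormal vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3\perp\mathcal K$. Define
$$\mathbf d_1^\pm=\pm\mathbf e_2+\rho(\mathbf e_1+\mathbf e_3),\qquad \mathbf d_2^\pm=\pm\mathbf e_1+\rho(\mathbf e_2+\mathbf e_3).$$

The stream runs in cycles $r=1,2,\dots$. Let $\ell_r=W+r$, where $W$ is chosen in Appendix D. In each cycle, the tasks of $I_1\cup I_2$ take turns in a fixed order. The turn of $k\in I_a$ has four steps.

1. For $\ell_r$ rounds, every task $j$ receives $\mathbf s_{\{j\}}$.
2. For $J\ell_r$ rounds, task $k$ receives $\frac12\mathbf d_a^+$. The others continue as in step 1.
3. For $\ell_r$ rounds, each task $j$ in the opposite group receives $\mathbf s_{\{j,k\}}$. Every other task $j$ receives $\mathbf s_{\{j\}}$.
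4. For $\ell_r$ rounds, task $k$ receives $\frac12\mathbf d_a^-$. The others continue as in step 3.

The opposite group receives the updates of step 4 with a much larger weight than those of step 2. Each group thus undoes the other's progress faster than that progress is made.

### 4.2 A stream with large regret

Set $\theta=\alpha_0/16$ and take a unit vector $\mathbf e\perp\mathcal K$. The integers $W,n$ are chosen in Appendix F, and $D=\sqrt{\lambda n/2}$. Unspecified instances are zero. After the preparation there are three stages.

1. **Charge.** For $n$ rounds, task 1 receives $\mathbf e/(2D)$.
2. **Push.** Repeat the following cycle $n$ times. For $W$ rounds, tasks 1 and 2 both receive $\mathbf s_{\{1,2\}}$. In the next round, task 2 receives $\mathbf e$. For $W$ rounds, they receive $\mathbf s_{\{1\}}$ and $\mathbf s_{\{2\}}$, respectively. In the next round, task 2 receives $-\mathbf e$.
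3. **Discharge.** For $n$ rounds, task 1 receives $-\mathbf e$.

Charging moves the first model a distance of order $\sqrt{\eta T}$, and pushing adds a distance of order $\varepsilon\eta T$. The loss during discharge is quadratic in the total distance. Its cross term is responsible for the exponent $2/3$ in (6).

## 5 Related work and conclusion

Cavallanti et al. (2010) analyzed the multi-task Perceptron with a fixed interaction matrix. Cesa-Bianchi et al. (2022) extended this approach to mirror descent, with a matching lower bound in terms of task variance. Achddou et al. (2024) obtained multi-task regret bounds on communication graphs. Saha et al. (2011) introduced data-dependent interaction matrices. The smoothed rule behind (2) comes from Murugesan et al. (2016). Their regret analysis concerns a different algorithm, about which we make no claim. We know of no earlier mistake or regret bound for DOM-II.

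The closest precedent for our lower bounds is the counterexample to Adam by Reddi et al. (2018), in which data-dependent step sizes weigh opposite gradients unequally. We use the same broad idea, with the imbalance created across tasks by examples that cause no update. Our upper bounds build on the potential arguments of Novikoff (1962) and Zinkevich (2003). The disagreement estimate in Lemma 1 is standard (Sundhar Ram et al. 2010; Zhang et al. 2018).

The results identify how much weight DOM-II can give to learned relationships while retaining a worst-case guarantee. They do not conflict with its reported experimental performance, since our streams are deliberately ordered. Independent, identically distributed data, the exact constants, and the critical margin as $\alpha\to0$ remain open.

## Appendix A: Proof for Lemma 1

Double stochasticity gives $\frac1m\sum_i\mathbf v^j_{i,t}=\mathbf z^j_t$. Averaging the updates then gives the recursion in (3).

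Let $\mathbf p^j_{l,s}=\mathbf u^j_{l,s+1}-\mathbf v^j_{l,s}$. Its norm is at most $\eta$, because the entries of $M_{l,s}$ lie in $[0,1]$. Unrolling the algorithm gives
$$\mathbf v^j_{i,t}-\mathbf z^j_t=\sum_{s<t}\sum_l\big((A^{t-s})_{i,l}-1/m\big)\mathbf p^j_{l,s},$$
which has norm at most $\eta\Delta$.

Under random allocation, $\pi_t(j)$ is uniform and independent of the models $\mathbf v^j_{i,t}$. Jensen's inequality gives (4). Finally, a given task misses a given node for $W$ rounds with probability $(1-1/m)^W$. A union bound over the $m^2$ pairs finishes the proof. □

## Appendix B: Proof for Lemma 2

Put
$$h=2\ln(1/\theta)\ge2,\quad \Lambda=\frac{8h}\alpha,\quad \tau=\frac\alpha{160},\quad T_0=\Big\lceil\frac{4\Lambda^2}{\lambda\tau}\Big\rceil,\quad \sigma=\frac{\Lambda}{\lambda T_0}.$$
Then $\tau/(8\Lambda)\le\sigma\le\tau/(4\Lambda)$, which gives the stated range of $\sigma$. Also $\lceil m/\eta\rceil\le\tau T_0$.

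**The preparation.** We claim that all entries of all $P_{i,t}$ are at most $2/m$ during the preparation. Suppose this holds so far. All model coordinates along $\mathbf b_0,\dots,\mathbf b_m$ are nonnegative. By (3), $\mathbf b_k^\top\mathbf z^l\le\Lambda$ for $k\ge1$, and $\mathbf b_0^\top\mathbf z^l\le2\Lambda$. Hence the score of any model on any current instance lies in
$$[0,\sigma(3\Lambda+1)]\subseteq[0,\tau].$$
Every instance therefore causes an update. Every new entry of $P$ lies in $[e^{-\tau}/m,e^\tau/m]$, so it is within $2\tau/m$ of $1/m$. This proves the claim by induction.

After the initial covering window, every row has been computed, so $|q_t^{l,k}-1/m|\le2\tau/m$. Before then the difference is at most $1/m$. Summing (3) over the preparation gives, for $k\ge1$,
$$\big|\mathbf b_k^\top\mathbf z^l_{T_0}-\Lambda(\alpha\delta_{l,k}+\varepsilon/m)\big|\le\frac{3\tau\Lambda}m,\qquad \big|\mathbf b_0^\top\mathbf z^l_{T_0}-\Lambda\big|\le3\tau\Lambda .$$
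Also $\mathbf b_*^\top\mathbf z^l_{T_0}=0$.

**Scores on switches.** Without the errors just displayed, the score of $\mathbf z^l_{T_0}$ on $\mathbf s_S$ would be $\alpha\Lambda/8=h$ for $l\in S$, and $-h$ otherwise. Including these errors and the disagreement between nodes changes the score by at most
$$\tfrac32\tau\Lambda+\eta\Delta\le0.075h+0.05\le0.1h.$$
Thus models in $S$ have zero loss. All other models have loss in $[H,H']$, where $H=1+0.9h$ and $H'=1+1.1h$.

A switch given to a task in $S$ therefore causes no update. All other later instances are orthogonal to $\mathcal K$. By induction, the projections of the $\mathbf z^l$ onto $\mathcal K$ never change again, and these loss bounds hold forever.

**The rows.** Set $q_*=1/(2+me^{-H})$. Since $e^{-H}\le\theta$, it lies in the stated range. For $S=\{j,k\}$, formula (2) gives $p_{j,k}\ge q_*$. For $S=\{j\}$ it gives
$$\frac{p_{j,k}}{q_*}\le e^{-H}\frac{2+me^{-H}}{1+(m-1)e^{-H'}}\le2e^{H'-2H}=2e^{-1-0.7h}\le\theta.\qquad\square$$

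## Appendix C: Proof for Theorem 3(i)

Put $\bar p=\min\{1,e^{11/\gamma}/m\}$. We first check that
$$m\varepsilon\bar p\le\alpha\gamma/24.\tag{7}$$
Since $48\Gamma\le\gamma\le1$, we have $\alpha\ge1/2$. If $\Gamma=m\varepsilon$, then (7) is immediate. Otherwise $\varepsilon\le e^{1-48/\gamma}$, so $\varepsilon e^{11/\gamma}\le e^{-36/\gamma}\le\gamma/48$.

Let $L=3/\gamma$. Scale the separator of task $j$ to a vector $\mathbf w^j$ of norm $L$, so that its scores are at least 3. Put $D^j_t=\|\mathbf z^j_t-\mathbf w^j\|$, and let $N_t$ count the updates before round $t$. We prove by induction that $D^j_t\le2L$ for all $j$ and $t$.

Assume this through round $t$. Then all models used so far have norm at most $3L+1/2$, so all losses in (2) are at most $11/\gamma$. Consequently $q^{j,k}_s\le\bar p$ for $s\le t$.

If task $j$ updates in round $s\le t$, then $(\mathbf z^j_s)^\top\mathbf x^j_s<3/2$ by (3). Its own coefficient $\mu=\alpha+\varepsilon q_s^{j,j}$ lies in $[\alpha,1]$. Therefore
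$$\|\mathbf z^j_s+\lambda\mu\mathbf x^j_s-\mathbf w^j\|^2\le(D^j_s)^2-3\lambda\mu+\lambda^2\mu^2\le(D^j_s)^2-2\lambda\alpha .$$
Taking square roots and adding the transferred updates gives
$$D^j_{s+1}\le D^j_s-\frac{\lambda\alpha}{2L}\chi^j_s+\lambda\varepsilon\bar p\sum_k\chi^k_s.\tag{8}$$
Sum this over $j$ and $s\le t$. By (7), $m\varepsilon\bar p\le\alpha/(8L)$, so
$$0\le mL-\frac{3\lambda\alpha}{8L}N_{t+1},\qquad\text{that is,}\qquad N_{t+1}\le\frac{8mL^2}{3\lambda\alpha}=\frac{24m^2}{\alpha\eta\gamma^2}.$$
Summing (8) for a single task now gives $D^j_{t+1}\le L+\lambda\varepsilon\bar pN_{t+1}\le4L/3$. This closes the induction. Every mistake causes an update, so the theorem follows. □

## Appendix D: Proof for Theorem 3(ii)

We use the stream of Sect. 4.1.

**The margin.** Since $\theta\le\varepsilon$, we have $q_*\ge1/(2+m\varepsilon)$. Hence
$$\frac32\ge\kappa\ge\min\Big\{1,\frac{m\varepsilon}{3(2+m\varepsilon)}\Big\}\ge\frac\Gamma9.$$
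In particular $\rho\le1/64$, and all instances have norm at most one. From $J\le3/\alpha$ we obtain
$$\rho\ge\frac{\alpha\Gamma}{864},\qquad \ln(1/\theta)\le\frac4\alpha\ln(e/\varepsilon),\qquad \sigma\ge\frac{\alpha^3\Gamma}{81920}.$$
The unit vector $(\mathbf b_0+\mathbf b_*+\mathbf e_3)/\sqrt3$ has score at least
$$\min\{\sigma,1/2,\rho/2\}/\sqrt3\ge2^{-18}\alpha^3\Gamma$$
on every instance of every task.

**The good event.** Each cycle contains at most $2m$ windows of type 1 or 3. By Lemma 1, the probability that any such window in any cycle is not covering is at most
$$2m^3\sum_{r\ge1}e^{-(W+r)/m}\le2m^4e^{-W/m}.$$
Choose an integer $W$ that makes this at most $\delta/2$. Define
$$\nu=\lambda/2,\qquad S_r=\sum_{s<r}\ell_s,\qquad E_r=\ell_r-\rho\kappa S_r/8 .$$
The sequence $E_r$ does not depend on $\eta$ and tends to $-\infty$. Choose $\eta_0$ so that every $\eta\le\eta_0$ is admissible and satisfies
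$$m^2e^{-1/\eta}\le\delta/2,\qquad \nu\sup_rE_r\le1/2 .$$
With probability at least $1-\delta$, the initial window and all windows of type 1 or 3 are covering. We work on this event.

By Lemma 2, only the task taking its turn can update. In step 4, the opposite group receives that update with coefficient at least $\varepsilon q_*$. Every other transfer between distinct tasks has coefficient at most $\varepsilon\theta q_*$. A task's own coefficient lies in $[\alpha,1]$.

**The induction.** We show that every round of step 4 causes an update. Assume that all earlier such rounds did. By symmetry, consider $k\in I_1$, and write
$$X=(\mathbf e_1+\mathbf e_3)^\top\mathbf z^k,\qquad Y=\mathbf e_2^\top\mathbf z^k .$$
Both are zero after the preparation. The score of $\mathbf z^k$ on $\frac12\mathbf d_1^\pm$ is $\frac12(\rho X\pm Y)$.

An update received with coefficient $\mu$ changes $(X,Y)$ by $\nu\mu(2\rho,\pm1)$ if its instance is $\frac12\mathbf d_1^\pm$. It changes $(X,Y)$ by $\nu\mu(\rho\pm1,\rho)$ if its instance is $\frac12\mathbf d_2^\pm$.

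*The coordinate $X$.* In cycle $r$, the increases of $X$ come from the turns of $I_1$ and from step 2 of the turns of $I_2$. Their sum is at most
$$\nu\ell_r\big[(1+\kappa\theta)\,2\rho(J+1)+\kappa\theta(1+\rho)J\big]\le\nu\ell_r\Big[\frac\kappa8+\frac\kappa8\Big].$$
In a completed cycle, step 4 of the turns of $I_2$ decreases $X$ by at least $\nu\ell_r\kappa(1-\rho)\ge\nu\ell_r\kappa/2$. Thus, up to the present time in cycle $r$,
$$X\le\frac{\nu\kappa}4(\ell_r-S_r),\qquad\text{and hence}\qquad \rho X\le\nu E_r\le\frac12.\tag{9}$$

*The coordinate $Y$.* We claim that $Y\ge0$ at the end of each step 2 of task $k$. Only step 4 of the turns of $I_1$ decreases $Y$. Since the previous step 2 of task $k$ (or since the preparation, if $r=1$), the total decrease is at most $\nu\ell_r(1+\kappa\theta)\le2\nu\ell_r$.

If every round of the current step 2 updates, then $Y$ rises by at least $\alpha J\nu\ell_r\ge2\nu\ell_r$, which suffices. If some round does not update, (3) gives $\frac12(\rho X+Y)\ge1-\eta\Delta\ge\frac12$ in that round. Then $Y\ge0$ by (9), and $Y$ does not decrease during the rest of the step. This proves the claim.

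*Step 4.* During step 4 of task $k$, we therefore have $Y\ge-\nu\ell_r$. By (3) and (9), the score at the receiving node is at most
$$\frac12\Big(\frac{\nu\rho\kappa}4(\ell_r-S_r)+\nu\ell_r\Big)+\eta\Delta\le\nu E_r+\frac1{20}<1 .$$
An update occurs, completing the induction.

Since $E_r\to-\infty$, every round of step 4 in every sufficiently late cycle has a strictly negative score. These rounds make up a fraction $1/(J+3)\ge\alpha/6$ of each cycle. As $\ell_r/S_r\to0$, the claimed lower limit follows. □

## Appendix E: Proof for the upper bounds in Theorem 4

Let $\eta$ be admissible. Fix a task, omit its index, and let $\mathbf v_t$ be the model used to predict it. By (3),
$$\mathbf z_{t+1}=\mathbf z_t+\lambda(\chi_t\mathbf x_t+\mathbf r_t),\qquad \|\mathbf r_t\|\le m\varepsilon .$$
An update implies $\mathbf z_t^\top\mathbf x_t<3/2$. Hence $\|\mathbf z_{t+1}\|\le\sqrt{\|\mathbf z_t\|^2+4\lambda}+\lambda m\varepsilon$, and induction gives
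$$\|\mathbf z_t\|\le2\sqrt{\lambda t}+\lambda m\varepsilon t .$$

Put $D_t=\|\mathbf z_t-\mathbf w_*\|$. Convexity of the hinge loss, followed by expansion of $D_{t+1}^2$, gives
$$
\begin{aligned}
f(\mathbf v_t;\mathbf x_t)-f(\mathbf w_*;\mathbf x_t)&\le\chi_t\mathbf x_t^\top(\mathbf w_*-\mathbf z_t)+\eta\Delta\\
&\le\frac{D_t^2-D_{t+1}^2}{2\lambda}+m\varepsilon D_t+\lambda(1+m^2\varepsilon^2)+\eta\Delta .
\end{aligned}
$$
Sum over rounds and tasks. Use $D_t\le2+\|\mathbf z_t\|$ and $2m\varepsilon T\le2/\lambda+\lambda m^2\varepsilon^2T^2/2$. For every allocation and every $T\ge1$, this yields
$$R_T\le\frac{4m^2}\eta+(1+m\Delta)\eta T+2m^{3/2}\varepsilon\eta^{1/2}T^{3/2}+3m^2\varepsilon^2\eta T^2 .$$
This is the upper bound in (5). Taking $\eta=\eta_0\min\{T^{-1/2},\varepsilon^{-2/3}T^{-1}\}$ gives the upper bound in (6). □

## Appendix F: Proof for the lower bounds in Theorem 4

Zero instances change no model and contribute no regret. Constants in this appendix depend only on $m,A,\alpha_0$.

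**Two bounds valid for all step sizes.** First give task 1 the unit vector $\mathbf e$ in every round, with comparator $\mathbf e$. Give the other tasks zero. Since $\mathbf e^\top\mathbf z^1_t\le\lambda t$, inequality (4) gives
$$\mathcal R_T(\eta)\ge\sum_{t<T}[1-\lambda t]_+\ge\tfrac12\min\{T,1/\lambda\}.\tag{10}$$

Next give task 1 consecutive pairs $\xi\mathbf e,-\xi\mathbf e$ with independent uniform signs $\xi$, and use comparator zero. The first instance of a pair causes an update with probability at least $1/2$. Such an update increases $\xi\mathbf e^\top\mathbf z^1$ by at least $\lambda\alpha$. By (4), the expected loss on the pair is at least $2+\lambda\alpha/2$. Some fixed choice of signs therefore shows
$$\mathcal R_T(\eta)\ge\tfrac12\lambda\alpha\lfloor T/2\rfloor.\tag{11}$$

**The main bound.** Use the stream of Sect. 4.2, with comparators
$$\mathbf w^1_*=\tfrac43\mathbf b_*-\mathbf e,\qquad \mathbf w^2_*=\tfrac43\mathbf b_*,$$
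and zero for the other tasks. Their norms are at most 2. The first two have zero loss on all switches.

Let $p=\alpha_0q_*/96$. Choose $W$ with $m^2e^{-W/m}\le p$. Choose $\eta_0$ admissible with $m^2e^{-1/\eta_0}\le p$. Set $n=\lfloor T/(4W+8)\rfloor$.

When $\eta T$ exceeds a sufficiently large constant, $T_0\le T/2$, so the stream fits into $T$ rounds. We pad it with zero instances. Moreover $D=\sqrt{\lambda n/2}$ is then large enough that
$$D\ge2,\qquad D+3\le\alpha_0D^2,\qquad 3(1+D)^2/\alpha_0\le\alpha_0^2q_*D^3/4.\tag{12}$$
Write $Z=\mathbf e^\top\mathbf z^1$ and $Z'=\mathbf e^\top\mathbf z^2$. The preparation leaves both at zero and contributes regret at least $-mT_0$.

*Charge.* Let $s=1/(2D)$, so that $\lambda ns=D$. Throughout this stage $0\le Z\le D$. The score at the receiving node is at most $1/2+\eta\Delta$, so every round updates. At the end,
$$\alpha D\le Z\le D,\qquad 0\le Z'\le D .$$
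By (4), the expected regret in a round is at least $-\mathbb E[s(1+Z_t)]$. Since $Z_{t+1}-Z_t\ge\alpha\lambda s$,
$$s(1+Z_t)\le\frac{(1+Z_{t+1})^2-(1+Z_t)^2}{2\alpha\lambda}.$$
The stage therefore contributes expected regret at least $-(1+D)^2/(2\alpha\lambda)$.

*Push.* Switches contribute nonnegative regret. Within a cycle, $Z'$ does not decrease between the instances $\mathbf e$ and $-\mathbf e$. By (4), their combined expected loss is at least 2, which is the comparator's loss. So this stage contributes nonnegative expected regret.

Let $N_+$ and $N_-$ count the updates on $\mathbf e$ and $-\mathbf e$. If $\mathbf e$ causes no update in a cycle, then $Z'\ge1-\eta\Delta$, and $-\mathbf e$ does cause one. Thus $N_++N_-\ge n$.

An update on $-\mathbf e$ requires $Z'>-1-\eta\Delta$, so $Z'\ge-3$ throughout. Comparing the initial and final values of $Z'$, and using (12), gives
$$\alpha N_--N_+\le(D+3)/\lambda\le\alpha_0n/2 .$$
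It follows that $N_+\ge\alpha_0n/4$ for every allocation.

One cycle changes $Z$ by $\lambda\varepsilon(\chi_+q_+-\chi_-q_-)$. Here $\chi_\pm$ are the two update indicators, and $q_\pm$ are the corresponding values of $q_t^{1,2}$.

Call a cycle good if its two switch windows and the initial window of Lemma 2 are covering. Each cycle is bad with probability at most $3p$. In a good cycle, $q_+\ge q_*$ and $q_-\le\theta q_*$. The same bounds hold for the transposed entry, since both tasks receive switches; this justifies Remark (2). In a bad cycle, $\chi_+q_+-\chi_-q_-\ge-1$. In either case,
$$\chi_+q_+-\chi_-q_-\ge q_*\chi_+-\theta q_*-2\cdot\mathbf 1\{\text{bad}\}.$$
The expected increase of $Z$ over the stage is therefore at least
$$\lambda\varepsilon n\Big(\frac{\alpha_0q_*}4-\theta q_*-6p\Big)=\frac{\varepsilon\alpha_0q_*D^2}4=:\Pi .$$

*Discharge.* Put $V=1+\alpha D+\Pi$, and note that $V\le2D^2=\lambda n$. At the start of this stage $1+\mathbb EZ\ge V$, and $Z$ falls by at most $\lambda$ per round. The comparator has zero loss. By (4) and Jensen's inequality, the expected regret of the stage is at least
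$$\sum_{i=0}^{n-1}[V-\lambda i]_+\ge\frac{V^2}{2\lambda}.$$

*Total.* We have $(1+\alpha D)^2\ge\alpha^2(1+D)^2$ and $1/\alpha-\alpha^2\le3\varepsilon/\alpha_0$. Adding the contributions gives
$$
\begin{aligned}
\mathcal R_T(\eta)&\ge-mT_0+\frac1{2\lambda}\Big[2\alpha_0D\Pi+\Pi^2-\frac{3\varepsilon(1+D)^2}{\alpha_0}\Big]\\
&\ge-mT_0+\frac{\alpha_0D\Pi+\Pi^2}{2\lambda},
\end{aligned}
$$
where the last step uses (12). Since $D$ has order $\sqrt{\eta T}$ and $\Pi$ has order $\varepsilon\eta T$,
$$\mathcal R_T(\eta)\ge c'\big(\varepsilon\eta^{1/2}T^{3/2}+\varepsilon^2\eta T^2\big)-C'/\eta .$$
In this range of $T$, (10) bounds $1/\eta$ by a constant times $\mathcal R_T(\eta)$, and (11) does the same for $\eta T$. This proves the lower bound in (5).

**Optimizing the step size.** If $\eta>\eta_0$, then (11) gives regret $\Omega(T)$. If $\eta T<C$, then (10) does. In the remaining range, (5) applies, and
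$$\frac1\eta+\eta T\ge2\sqrt T,\qquad \max\Big\{\frac1\eta,\ \varepsilon\eta^{1/2}T^{3/2}\Big\}\ge\Big(\frac1\eta\Big)^{1/3}\big(\varepsilon\eta^{1/2}T^{3/2}\big)^{2/3}=\varepsilon^{2/3}T .$$
This proves the lower bound in (6). □
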